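\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Trow}{\mathsf{T}_{\mathrm{row}}}
\newcommand{\Tcol}{\mathsf{T}_{\mathrm{col}}}
\DeclareMathOperator{\supp}{supp}

\title{Sharp query bounds for quantum-inspired flux sampling\\ for the Poisson equation on uniform grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

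\begin{abstract}
Wang, Adler, and Hu proved a lower bound for quantum-inspired algorithms applied to a least-squares form of the discrete Poisson equation, and asked for optimal bounds. We give such bounds for sampling the flux, that is, the gradient of the solution, on a uniform Neumann grid with $N=n^d$ nodes and $d\ge2$. We assume that the overlap of the right-hand side with the range of the matrix is at least a fixed $\gamma\in(0,1)$, and that the total variation error is a sufficiently small constant. With the row-sampling oracles of Wang, Adler, and Hu, the classical query complexity is $N\exp(-\Theta((\log N)^{1/3}))$ for each $d$ as $n\to\infty$. Quantum algorithms with the corresponding oracles still need $N^{1/3-o(1)}$ queries. If the data attached to a prescribed edge can also be sampled, the classical query complexity drops to $\Theta(\log^2N)$, uniformly in $d\ge2$ and $n\ge32$, while $\Oh(1)$ quantum queries suffice. For this task, the curse of dimensionality is therefore decided by the access model, for classical and quantum algorithms alike.
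\end{abstract}

\section{Introduction}
Consider the Poisson equation with a source in divergence form,
\begin{equation}\label{eq:pde}
-\Delta u=-\nabla\cdot v\quad\text{in }(0,1)^d,
\end{equation}
with the natural boundary condition. Its solution is the potential whose gradient is closest to $v$. On a uniform mesh with $n$ nodes per direction there are $N=n^d$ unknowns, and for linear elements an energy-norm accuracy $\epsilon$ corresponds to $n=\Theta(\epsilon^{-1})$. Following Wang, Adler, and Hu \cite[Section~4]{WAH}, we write the discrete problem as
\begin{equation}\label{eq:LS}
\min_{\bm u\in\mathbb R^N}\|BG\bm u-\bm b\|.
\end{equation}
Here $G$ is the discrete gradient, and $B$ is block diagonal with one unit column for each edge. The case $B=I$ is the usual discretization of \eqref{eq:pde}.

Quantum finite-element methods (FEM) work with states that encode such solutions, without storing $N$ numbers \cite{MP,DP}. Their classical competitors are quantum-inspired algorithms, which have sampling and query (SQ) access to the input and return a sample from the output \cite{Tang,CGLLTW}. Using the communication method of Mande and Shao \cite{MS}, Wang, Adler, and Hu show that such algorithms need $\Omega(\epsilon^{-2d}/(d\log\epsilon^{-1}))$ calls to $SQ(BG)$ and $SQ(\bm b)$ to solve \eqref{eq:LS}. They interpret this as an exponential gap between quantum and classical solvers, and they leave optimal lower bounds as an open direction.

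Their bound is larger than the number of unknowns. This is possible because their right-hand side is almost orthogonal to the range of $BG$: the \emph{overlap} $\|G\bm u^*\|/\|\bm b\|$ of the minimizer $\bm u^*$ is exponentially small in $d$ (Remark~\ref{rem:WAH}). A small overlap also slows down quantum least-squares solvers. We therefore keep the overlap above a fixed $\gamma\in(0,1)$. As output we ask for a sample from the \emph{flux} $G\bm u^*$, up to a sufficiently small fixed error in total variation. The flux does not depend on the free additive constant in $\bm u^*$, and its squared entries are the distribution of the energy.

\begin{question}\label{q1}
When the overlap is bounded below, what is the optimal lower bound on the number of calls to $SQ(BG)$ and $SQ(\bm b)$ needed to sample the flux?
\end{question}

We prove that, for each $d\ge2$ and all large $n$, the answer is
\begin{equation}\label{eq:ans1}
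N\exp\big(-\Theta((\log N)^{1/3})\big),
\end{equation}
with constants in the exponent that do not depend on $d$. Thus the right power of $\epsilon^{-1}$ is $d$, although one can always make far fewer calls than there are unknowns. We also show that quantum algorithms with the same kind of access need $\epsilon^{-d/3+o(1)}$ calls.

The obstacle in \eqref{eq:ans1} is that $SQ(BG)$ samples rows from the whole matrix, so an algorithm cannot ask for a sample attached to an edge of its choice. This obstacle is absent when $B=I$.

\begin{question}\label{q2}
What is the complexity of sampling the flux when $B=I$ or, more generally, when one can sample from any prescribed column of $B$?
\end{question}

Here we prove that the answer, uniformly in $d\ge2$ and $n\ge32$, is
\begin{equation}\label{eq:ans2}
\Theta(d^2\log^2n)=\Theta(\log^2N).
\end{equation}
A quantum algorithm needs only $\Oh(1)$ calls in this model. The quantum advantage is thus unbounded, but it is only quadratic in the dimension. The two answers are linked. A local form of \eqref{eq:ans2} says that a sampler must read $\Omega(\log^2V)$ entries in a cube of volume $V$ around its output. Random samples of density $V^{-2}$ produce such a cluster somewhere in the grid only if $\log^3V=\Oh(\log N)$.

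To our knowledge, neither bound in \eqref{eq:ans1} or \eqref{eq:ans2} follows from earlier work. General quantum-inspired solvers \cite{CGLLTW} have a cost polynomial in a scaled Frobenius norm, which is at least of order $\sqrt N$ here. Random walks are known to compete with quantum algorithms for the heat equation \cite{LMS}. Andoni, Krauthgamer, and Pogrow \cite{AKP} use them to estimate entries of solutions of Laplacian systems, at a cost polynomial in the condition number and hence in $n$. They raise sampling from the solution as an open problem. Known separations for sampling tasks use the Hadamard transform \cite{AC}, or matrices designed to be hard \cite{GL,CHKO}. In \eqref{eq:ans2}, by contrast, the hard instances have the fixed, public matrix $G$.

Our sampler for Question~\ref{q2} borrows an idea from harmonic analysis: Riesz transforms are conditional expectations of martingale transforms \cite{GV,BM,ADP}. We build a version of this representation that can be evaluated with few queries. Burkholder's good-$\lambda$ method \cite{Bu} then shows that the square function is an efficient envelope for rejection sampling. The lower bounds rest on an approximate log-convexity property of classical output probabilities, which the flux distribution violates.

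Section~\ref{sec:prelim} defines the problem and collects estimates for the discrete projection onto gradients. Section~\ref{sec:col} proves the upper and lower bounds in \eqref{eq:ans2}. Section~\ref{sec:row} proves those in \eqref{eq:ans1} and compares both results with quantum algorithms. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
The letters $C$ and $c$ denote positive absolute constants that may change from line to line. For a vector, $\|\cdot\|$ is the Euclidean norm. For a matrix, $\|\cdot\|_F$ is the Frobenius norm and $\|\cdot\|_\infty$ is the largest absolute row sum. We write $a_+=\max(a,0)$, $\bm 1_a$ for the indicator vector of $a$, and $\hat k$ for the $k$th lattice unit vector. Logarithms are natural unless a base is shown.

\subsection{The Sampling Problem and its Access Models}
Let $d,n\ge2$. The nodes are $x\in\{1,\dots,n\}^d$, and the edge $e=(i,x)$, for $x_i<n$, joins $x$ to $x+\hat\imath$. The edge set $\mathcal E$ has $M=dN(1-1/n)$ elements, and $(G\bm u)_e=u(x+\hat\imath)-u(x)$. Up to scaling, $G^TG$ is the stiffness matrix of linear elements on the standard uniform triangulation, except that edges in the boundary have unit weight, as in \cite{WAH}.

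The matrix $B=\operatorname{diag}(\bm B_e)_{e\in\mathcal E}$ has size $Mq\times M$. Each $\bm B_e\in\mathbb R^q$ is a unit vector, and $q\ge1$ is arbitrary. Rows are indexed by pairs $(e,\mu)$, and we write $B_{e\mu}$ and $b_{e\mu}$ for the entries. Since $B^TB=I$, the flux of \eqref{eq:LS} is
\[
\bm y=G\bm u^*=P\bm v,\qquad \bm v=B^T\bm b,
\]
where $P$ is the orthogonal projection onto the range of $G$.

\begin{definition}[Flux sampling]
Let $\gamma,\delta\in(0,1)$. Given $B$ and $\bm b\ne\bm0$ with $\|\bm y\|\ge\gamma\|\bm b\|$, output an edge whose law is within total variation distance $\delta$ of $(y_e^2/\|\bm y\|^2)_{e\in\mathcal E}$.
\end{definition}

\begin{definition}[Row and column access]
For a vector $\bm a$, the oracle $SQ(\bm a)$ returns a requested entry, the norm, or an independent index $\mu$ drawn with probability $a_\mu^2/\|\bm a\|^2$. For a matrix, $SQ$ means this access to every row and to the vector of row norms \cite{CGLLTW}. \emph{Row access} consists of $SQ(BG)$ and $SQ(\bm b)$. \emph{Column access} consists of these and of $SQ(\bm B_e)$ for every $e$.
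\end{definition}

Let $\Trow$ and $\Tcol$ be the least worst-case numbers of oracle calls with which a randomized classical algorithm solves flux sampling, for all $q$, in the two models. As in \cite{WAH}, only oracle calls are counted. The two models coincide on inputs with $B=I$.

\begin{remark}\label{rem:WAH}
The instances in \cite[Section~4]{WAH} have the above form and use row access. They involve $k=\Theta(N/d)$ players. When the players' sets have at most one intersection, $\|\bm y\|^2=\Theta(d)$ and $\|\bm b\|^2=\Theta(dk^3)$, so the overlap is $\Theta(k^{-3/2})$. The reduction there samples $\bm u^*$. It works equally well with samples of $G\bm u^*$, because the support of $\bm u^*$ is an independent set. Our upper bounds do not contradict that result, since they assume a fixed $\gamma$.
\end{remark}

In the upper bounds we normalize $\|\bm b\|=1$, so that $\|\bm v\|\le1$ and $\gamma\le\|\bm y\|\le1$. A \emph{probe} at $e$ is the random variable $X_e=b_{e\mu}/B_{e\mu}$, where $\mu$ is drawn with probability $B_{e\mu}^2$. It satisfies
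\begin{equation}\label{eq:probe}
\E X_e=v_e,\qquad \sum_e\E X_e^2\le1.
\end{equation}
With $\Oh(1)$ calls, column access gives a probe at any chosen edge, and row access gives a probe at a uniformly random edge.

A \emph{weighted probe} draws $(e,\mu)$ from $SQ(\bm b)$ and returns $e$ and $X=b_{e\mu}/B_{e\mu}$. It aborts if $B_{e\mu}=0$. The probability that it returns $(e,X)$ is $X^2\,\PP(X_e=X)$.

\subsection{Estimates for the Projection}\label{sec:proj}
It is convenient to reflect the grid onto the torus $\mathbb Z_{2n}^d$, which folds onto the grid by $x_k\mapsto\min(x_k,2n+1-x_k)$. Extend nodal functions evenly. Extend edge fields by copying each value to its $2^d$ preimages, with the sign given by the orientation, and put zero on the edges that cross a mirror. After scaling by $2^{-d/2}$, these extensions are isometries that intertwine $G$ and $G^T$ on the grid with their counterparts on the torus. Hence they intertwine every function of $GG^T$, including $P$.

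On the torus, let $\nabla_kf(x)=f(x+\hat k)-f(x)$, $L_k=\nabla_k^T\nabla_k$, and $L=\sum_kL_k=G^TG$. These convolution operators commute. The nonzero eigenvalues of $L$ lie in $[4/n^2,4d]$. If $\nu^+$ and $\nu^-$ are independent Poisson variables of mean $t$, then
\begin{equation}\label{eq:poisson}
\begin{aligned}
e^{-tL_k}f(x)&=\E f\big(x+(\nu^+-\nu^-)\hat k\big),\\
\nabla_k^Te^{-tL_k}f(x)&=\E\Big[(\nu^-/t-1)\,f\big(x+(\nu^+-\nu^-)\hat k\big)\Big].
\end{aligned}
\end{equation}
The second identity follows from $\E[\nu g(\nu)]=t\,\E g(\nu+1)$ for a Poisson variable $\nu$. Since $\nu^-/t-1$ has mean $0$ and variance $1/t$, we obtain
\begin{equation}\label{eq:grad}
\|e^{-tL_k}\|_\infty=1,\qquad
\|\nabla_ke^{-tL_k}\|_\infty=\|\nabla_k^Te^{-tL_k}\|_\infty\le\min(2,t^{-1/2}).
\end{equation}

\begin{lemma}\label{lem:split}
On the grid, $\|P\|_\infty\le Cd\log n$. For $2\le R\le n/2$, there are symmetric matrices $K$ and $F$ with
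\[
P=K+F,\qquad \|K\|_\infty\le Cd\log R,\qquad \|F\|_F^2\le NR^{-d}.
\]
\end{lemma}

\begin{proof}
Let $K(t)=I-e^{-tGG^T}=\int_0^tGe^{-sG^TG}G^T\,ds$, which tends to $P$ as $t\to\infty$. By reflection, it suffices to bound $\|K(t)\|_\infty$ on the torus. There the integrand has blocks $(\nabla_ie^{-sL/2})(\nabla_k^Te^{-sL/2})$. For $t\ge1$, \eqref{eq:grad} gives
\[
\|K(t)\|_\infty\le d\int_0^t\min(4,2/s)\,ds=d(2+2\log 2t).
\]
The norm $\|\cdot\|_\infty$ of a convolution on $\mathbb Z_{2n}$ is at most the sum of the moduli of its eigenvalues. Hence $\|\nabla_ke^{-sL/2}\|_\infty\le4ne^{-2s/n^2}$, and the integral over $s\ge n^3$ contributes at most $4dn^4e^{-4n}\le d$. This proves the bound on $P$.

Now take $K=K(R^2)$. The nonzero eigenvalues of $F$ are $e^{-R^2\lambda}$, where $\lambda$ runs over the nonzero eigenvalues of $G^TG$. The Laplacian of a path has eigenvalues $4\sin^2(\pi k/2n)\ge4k^2/n^2$ for $0\le k<n$. Therefore
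\[
\|F\|_F^2\le\Big(\sum_{k\ge0}e^{-8R^2k^2/n^2}\Big)^d\le\Big(1+\frac n{3R}\Big)^d\le\Big(\frac nR\Big)^d.\qedhere
\]
\end{proof}

\section{Quantum-inspired Flux Sampling with Column Access}\label{sec:col}
This section answers Question~\ref{q2}. The lower bound is proved in a form that we reuse for row access.

\subsection{A Complexity Upper Bound}
We work on the torus and fold the output edge back to the grid. A probe at a torus edge is $\pm2^{-d/2}$ times a probe at its image, or zero if the edge crosses a mirror. A weighted probe is moved to a uniformly random preimage and scaled in the same way. This preserves \eqref{eq:probe} and the law of a weighted probe.

The plan is to estimate $y_e$ by a sum of martingale differences and to use their square function as a rejection envelope. The next lemma, an instance of the good-$\lambda$ method \cite{Bu}, shows that little mass lies above this envelope.

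\begin{lemma}\label{lem:goodlambda}
Let $(\Delta_j)$ be a finite sequence of square-integrable martingale differences with conditional variances $V_j$. Put $Y=\sum_j\Delta_j$ and $U=\sum_j(\Delta_j^2+V_j)$. For $r\ge1$,
\[
\E(Y^2-9rU)_+\le\frac{36}r\,\E Y^2.
\]
\end{lemma}

\begin{proof}
Let $Y_j$ be the partial sums and $Y^*=\max_j|Y_j|$. For $\lambda>0$, let $\tau$ be the first index with $|Y_j|>\lambda$. Let $Y'$ be the sum of those $\Delta_j$ for which $j>\tau$ and $\sum_{j'\le j}V_{j'}\le\lambda^2/r$. These conditions are predictable, so $\E(Y')^2\le(\lambda^2/r)\PP(Y^*>\lambda)$.

If $|Y|>3\lambda$ and $rU\le\lambda^2$, then $|Y_\tau|\le2\lambda$ and $Y'=Y-Y_\tau$, so $|Y'|>\lambda$. Chebyshev's inequality gives
\[
\PP(|Y|>3\lambda,\ rU\le\lambda^2)\le r^{-1}\PP(Y^*>\lambda).
\]
Integrating against $2\lambda\,d\lambda$ yields $\E(Y^2/9-rU)_+\le r^{-1}\E(Y^*)^2$. Doob's inequality $\E(Y^*)^2\le4\E Y^2$ finishes the proof.
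\end{proof}

We now define the estimator. Fix $\sigma\in(0,1)$. Let $t_\ell=2^\ell\sigma/(32d)$, and let $\ell_*$ be the first index with $t_{\ell_*}\ge n^2/\sigma$. For $0\le\ell<\ell_*$, set
\[
\rho_\ell=\min(1,\sqrt{t_\ell}),\qquad \Lambda=\sum_{\ell<\ell_*}\rho_\ell,\qquad
\kappa_\ell=8\rho_\ell\sqrt{t_\ell},\qquad m_\ell=\lceil d\Lambda\rho_\ell\rceil.
\]
Then $\Lambda=\Theta(\log(n/\sigma))$ and $\ell_*=\Oh(\Lambda+\log d)$. Order the pairs $j=(\ell,k)$, with $0\le\ell<\ell_*$ and $1\le k\le d$, lexicographically.

Given an edge $e=(i,x)$, draw independent Poisson variables $\nu_j^\pm$ of mean $t_\ell$. Start a walk at $x$ and move by $(\nu_j^+-\nu_j^-)\hat k$ at step $j$. Let $Z_j$ be the position after that step, and let $S_j=\nu_j^-/t_\ell-1$. By \eqref{eq:poisson},
\begin{equation}\label{eq:score}
\E[S_jf(Z_j)]=\Big(\nabla_k^T\exp\Big(-\sum_{k'}\tau_{jk'}L_{k'}\Big)f\Big)(x).
\end{equation}
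Here $\tau_{jk'}<2t_\ell$ is the total time used in direction $k'$ up to and including step $j$. Define the convolution
\[
H_{ij}=\nabla_i\int_{4t_\ell}^{8t_\ell}\exp\Big(-\sum_{k'}(t-\tau_{jk'})L_{k'}\Big)\,dt.
\]
All the times $t-\tau_{jk'}$ are at least $2t_\ell$, so $\|H_{ij}\|_\infty\le\kappa_\ell$ by \eqref{eq:grad}. Consequently there is a random pair $(\varsigma,\eta)\in\{0,\pm1\}\times\mathbb Z_{2n}^d$, whose law depends only on $i$ and $j$, such that $H_{ij}f=\kappa_\ell\,\E[\varsigma f(\cdot+\eta)]$.

For each $j$, draw $m_\ell$ independent copies $(\varsigma_{ja},\eta_{ja})$ of this pair. Draw independent probes $X_{ja}$ at the edges $(k,Z_j+\eta_{ja})$. Put
\[
g_j=\frac{\kappa_\ell}{m_\ell}\sum_{a=1}^{m_\ell}\varsigma_{ja}X_{ja},\qquad
\omega_j=S_j^2+\frac1{t_\ell},\qquad
Y=\sum_jS_jg_j,\qquad U=\sum_j\omega_jg_j^2.
\]
We write $\E_e$ for expectation in this experiment. One copy of $(Y,U)$ uses $d\sum_\ell m_\ell=\Oh(d^2\Lambda^2)$ probes.

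\begin{lemma}\label{lem:estimator}
The vector with entries $\widetilde y_e=\E_eY$ satisfies $\|\widetilde{\bm y}\|\le1$ and $\|\widetilde{\bm y}-\bm y\|\le\sigma$. Moreover, for $r\ge1$,
\[
\sum_e\E_eY^2=\frac12\sum_e\E_eU\le72,\qquad \sum_e\E_e(Y^2-9rU)_+\le\frac Cr.
\]
\end{lemma}

\begin{proof}
Let $v_k$ be the component of $\bm v$ in direction $k$. Given the walk, $g_j$ has mean $(H_{ij}v_k)(Z_j)$. By \eqref{eq:score},
\[
\widetilde{\bm y}=\int_{4t_0}^{4t_{\ell_*}}Ge^{-tL}G^T\bm v\,dt
=\big(e^{-4t_0GG^T}-e^{-4t_{\ell_*}GG^T}\big)\bm v.
\]
Thus $\|\widetilde{\bm y}\|\le1$ and $\|\widetilde{\bm y}-\bm y\|\le16dt_0+e^{-16/\sigma}\le\sigma$.

Next fix $i$ and let $x$ be uniform on the torus. The final position of the walk is then uniform and independent of all the Poisson variables, so we can generate the walk backwards. It follows that $(\nu_j^+,\nu_j^-)$ is independent of the collection consisting of $Z_j$, the variables $\nu_{j'}^\pm$ with $j'>j$, and the variables $g_{j'}$ with $j'\ge j$. Taken in decreasing order of $j$, the terms $S_jg_j$ are therefore martingale differences with conditional variances $g_j^2/t_\ell$. In particular, $U$ is the quantity in Lemma~\ref{lem:goodlambda}, and
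\[
\sum_e\E_eY^2=\frac12\sum_e\E_eU=\sum_e\sum_j\frac{\E_eg_j^2}{t_\ell}.
\]
Split $\E_eg_j^2$ into the contributions of its mean and variance given the walk. By \eqref{eq:probe}, the last sum is at most
\[
\sum_i\sum_{j=(\ell,k)}\frac{\|H_{ij}v_k\|^2}{t_\ell}+d\sum_\ell\frac{\kappa_\ell^2}{t_\ell m_\ell}.
\]
The second term is at most $64\sum_\ell\rho_\ell/\Lambda=64$.

For the first term, consider a Fourier mode on which $L_i$ has eigenvalue $\lambda_i$, and put $\lambda=\sum_i\lambda_i$. The multiplier of $H_{ij}$ has modulus at most $4t_\ell\sqrt{\lambda_i}e^{-2t_\ell\lambda}$. Since $se^{-s}\le2\int_{s/2}^se^{-s'}ds'$, we have $\sum_\ell16t_\ell\lambda e^{-4t_\ell\lambda}\le8$. By Parseval's identity, the first term is at most $8\|\bm v\|^2\le8$. The last assertion now follows from Lemma~\ref{lem:goodlambda}.
\end{proof}

The sampler repeats the following trial until it outputs an edge. Step~3 is the usual rejection step for a linear combination \cite{Tang}, applied to just one of the sums $g_j$.

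\begin{algorithm}[One trial, with $r=\lceil1/\sigma\rceil$]\label{alg}\leavevmode
\begin{enumerate}
\item Draw a weighted probe, with edge $(k,x')$ and value $X$. Draw $i$ uniformly from $\{1,\dots,d\}$. Choose $\ell$ with probability $\rho_\ell^2/\Lambda$, and abort with the remaining probability. Set $j=(\ell,k)$.
\item Draw all Poisson variables and all pairs $(\varsigma,\eta)$ as above, except that the law of $\nu_j^-$ is multiplied by the density $t_\ell\omega_j/2$. Choose the starting point $x$ so that $Z_j+\eta_{j1}=x'$. Set $e=(i,x)$ and $X_{j1}=X$.
\item Draw the other probes in $g_j$. Continue with probability $g_j^2/h_j$, where $h_j=(\kappa_\ell^2/m_\ell)\sum_aX_{ja}^2$. Otherwise abort.
\item Draw all remaining probes to obtain $(Y,U)$. Draw $r-1$ further independent copies of $(Y,U)$ from the unmodified experiment at $e$. Let $\overline Y$ and $\overline U$ be the averages of the $r$ copies.
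\item Output $e$ with probability $\min\big(1,\overline Y^2/(9r\overline U)\big)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:col-upper}
For all $d,n\ge2$ and $\gamma,\delta\in(0,1)$,
\[
\Tcol\le C\gamma^{-6}\delta^{-3}\,d^2\log^2\frac n{\gamma\delta}.
\]
\end{theorem}

\begin{proof}
For the analysis, imagine that every trial draws all the probes of its first copy. Relative to the unmodified experiment at $e$, Steps~1 and~2 produce $e$, $j$, and the remaining variables with density
\[
\frac{\rho_\ell^2}{d\Lambda}\cdot\frac{t_\ell\omega_j}2\cdot X_{j1}^2=\frac{\omega_j\kappa_\ell^2X_{j1}^2}{128d\Lambda}.
\]
By the Cauchy--Schwarz inequality, $g_j^2\le h_j$, so Step~3 is well defined. Steps~3 to~5 are symmetric in the $m_\ell$ exchangeable terms of $g_j$. We may therefore replace $\kappa_\ell^2X_{j1}^2$ in the density by its average $h_j$. Multiplying by $g_j^2/h_j$ and summing over $j$ shows that the triple $(e,Y,U)$ reaches Step~4 with density $U/(128d\Lambda)$. By Lemma~\ref{lem:estimator}, Step~4 is reached with probability $\Oh(1/(d\Lambda))$.

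Step~5 is symmetric in the $r$ copies, so we may likewise replace $U$ by $\overline U$. A trial thus outputs $e$ with probability
\[
\frac{w_e}{1152\,rd\Lambda},\qquad w_e=\E_e\min\big(\overline Y^2,9r\overline U\big),
\]
where the expectation refers to $r$ independent unmodified copies.

We have $0\le\E_e\overline Y^2-\widetilde y_e^{\,2}\le r^{-1}\E_eY^2$. By convexity, $\E_e(\overline Y^2-9r\overline U)_+\le\E_e(Y^2-9rU)_+$. Lemma~\ref{lem:estimator} now gives
\[
\sum_e|w_e-y_e^2|\le\frac{72}r+\frac Cr+2\sigma\le C\sigma.
\]
Choose $\sigma=c\gamma^2\delta$ with $c$ small. Then $\sum_ew_e\ge\gamma^2/2$, and the first output has total variation error at most $\delta/2$.

Steps~1 to~3 cost $\Oh(d\Lambda)$ calls, and Step~4 costs $\Oh(rd^2\Lambda^2)$ calls when it is reached. The expected cost of a trial is therefore $\Oh(rd\Lambda)$. The expected number of trials is $\Oh(rd\Lambda/\gamma^2)$. By Wald's identity, the expected total cost is $\Oh(r^2d^2\Lambda^2/\gamma^2)$. Stopping after $2/\delta$ times this many calls adds at most $\delta/2$ to the error.
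\end{proof}

In particular, at fixed $\gamma$ and $\delta$, no lower bound for column access can grow faster than $d^2\log^2\epsilon^{-1}$.

\subsection{A Complexity Lower Bound}\label{sec:col-lower}
We return to the grid. For many edges $e$, we construct a perturbation of size $\Oh(1/\log N)$ in the maximum norm that changes the flux at $e$ by $1$. We then hide these perturbations in a Gaussian field and round the field randomly to signs. Such rounding of Gaussian fields is familiar from lower bounds for Forrelation \cite{RT}.

Fix a smooth function $f$, supported in $[1/8,7/8]$, with $f(t)=t$ on $[1/4,3/4]$. An \emph{aligned interval} of length $m$ is a set $I=\{am+1,\dots,am+m\}$ with $a$ an integer. Put $f_I(x)=mf(x/m-a)$. The \emph{core} of $I$ consists of the points with $x/m-a\in(3/8,5/8]$. We use the lengths $m=32^\ell$ for $1\le\ell\le J$, together with one of two families of cutoff functions.
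\begin{itemize}
\item In the \emph{global construction}, $n\ge32$, $J=\lfloor\log_{32}n\rfloor$, and the only cutoff is the constant $1$.
\item In the \emph{local construction}, $d$ is fixed, $J=J(n)\to\infty$, $R=32^{2J}=o(n)$, and $n$ is sufficiently large. Fix a smooth function $\chi$ with values in $[0,1]$ and compact support in $(0,1)$, equal to $1$ on $[\frac1{4d},1-\frac1{4d}]$. The cutoffs are the functions $\chi(x/R-a)$, one for each aligned interval of length $R$ inside $\{1,\dots,n\}$.
\end{itemize}
An \emph{$R$-cube} is the set of edges $(i,x)$ whose base point $x$ lies in a given product of aligned intervals of length $R$. In both constructions we put
\[
D=(d-1)J.
\]

A \emph{feature} $\alpha$ consists of an ordered pair of distinct directions $(i,k)$, two aligned intervals $I,I'\subset\{1,\dots,n\}$ of the same length $32^\ell$, and a cutoff $\chi_{k'}$ for each remaining direction $k'$. Define
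\[
\Phi_\alpha(x)=-f_I(x_i)f_{I'}(x_k)\prod_{k'\ne i,k}\chi_{k'}(x_{k'}).
\]
Let $\bm\psi_\alpha$ be the field equal to $(L\Phi_\alpha)(x)$ on the edges $(k,x)$ and to zero on all other edges. Here $L$ is the $(2d+1)$-point Laplacian.

For $e=(i,x)$, let $\mathcal F_e$ be the set of features with first direction $i$ such that $x_i$ and $x_k$ lie in the cores of $I$ and $I'$, and $\chi_{k'}(x_{k'})=1$ for all remaining $k'$. If $\mathcal F_e$ is nonempty, put
\[
\bm\phi_e=\frac1{|\mathcal F_e|}\sum_{\alpha\in\mathcal F_e}\bm\psi_\alpha.
\]

\begin{lemma}\label{lem:features}
There is an absolute constant $C_1\ge1$ such that, in both constructions, $\sum_\alpha\psi_\alpha(e')^2\le C_1^2D$ for every edge $e'$. Moreover, there are at least $M/800$ edges $e$, called \emph{good}, for which
\[
|\mathcal F_e|\ge\frac D{400},\qquad (P\bm\phi_e)_e=1,\qquad
\|\bm\phi_e\|_\infty\le\frac{C_1}D,\qquad \sum_{e'}|P_{ee'}\phi_e(e')|\le C_1.
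\]
In the local construction, $\bm\phi_e$ is supported in the $R$-cube containing $e$.
\end{lemma}

\begin{proof}
Regard $\Phi_\alpha$ as a field on the edges in direction $k$. Its nonconstant factors vanish near the boundary, so applying $L$ commutes with reflection. On the torus, $PL=GG^T$ when $L$ acts on each component of a field. Hence $(P\bm\psi_\alpha)_{(i,x)}=\nabla_i\nabla_k^T\Phi_\alpha(x)$. This equals $1$ for $\alpha\in\mathcal F_{(i,x)}$, because $f_I$ and $f_{I'}$ have slope $1$ near their cores. Thus $(P\bm\phi_e)_e=1$.

Split $L\Phi_\alpha$ into the main part $(L_i+L_k)\Phi_\alpha$ and a remainder. At length $m$, we have $|f_I|\le Cm$, and the second differences of $f_I$ are at most $C/m$. The main part is therefore bounded by $C$. The remainder vanishes in the global construction. In the local construction it is at most $Cd\|\chi''\|_\infty32^{2J}/R^2\le1/J$. Features with the same $(i,k,\ell)$ have disjoint supports, so each edge meets at most $D$ of the fields $\bm\psi_\alpha$. This proves the first assertion.

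Let $\alpha\in\mathcal F_e$ have length $m$ and second direction $k$. The second differences of $f_I$ vanish within distance $m/16$ of its core, and likewise for $f_{I'}$. So the main part can be nonzero at $(k,x')$ only if
\[
m/16<\max(|x'_i-x_i|,|x'_k-x_k|)\le m.
\]
For a given edge $(k,x')$, at most one length satisfies this condition. Also, $\mathcal F_e$ contains at most one feature for each $(k,\ell)$. It follows that $\|\bm\phi_e\|_\infty\le C/|\mathcal F_e|$ and $|\mathcal F_e|\le D$. The support assertion follows from the nesting of aligned intervals.

The cores of each length cover at least $1/8$ of $\{1,\dots,n\}$. The points where some cutoff equals $1$ make up a fraction at least $1-1/d$. The average of $|\mathcal F_e|$ over all edges is thus at least $D(1-1/d)^{d-2}/64\ge D/200$. Hence at least $M/400$ edges have $|\mathcal F_e|\ge D/400$.

It remains to show that $\sum_{e'\in\supp\bm\phi_e}|P_{ee'}|\le CD$ for all but $M/800$ of these edges. In the global construction this follows from $\|P\|_\infty\le Cd\log n\le CD$. In the local construction, Lemma~\ref{lem:split} gives $\|K\|_\infty\le CD$. Each support has at most $dR^d$ edges, so
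\[
\frac1M\sum_e\sum_{e'\in\supp\bm\phi_e}|F_{ee'}|\le\sqrt{dR^d/M}\,\|F\|_F\le2.
\]
Markov's inequality completes the proof.
\end{proof}

Let $o=(1,\dots,1)$, and call the $d$ edges at $o$ the \emph{corner edges}. None of them is good. For $\bm z\in\{\pm1\}^{\mathcal E}$, define
\begin{equation}\label{eq:hard}
\bm v(\bm z)=\bm z+\beta\sqrt{M/d}\;G\bm 1_o,\qquad \beta=\frac3{1-\gamma}.
\end{equation}
The second term is a gradient of norm $\beta\sqrt M$. Therefore
\begin{equation}\label{eq:norms}
(\beta-1)\sqrt M\le\|P\bm v(\bm z)\|\le\|\bm v(\bm z)\|\le(\beta+1)\sqrt M,
\end{equation}
and every such field has overlap at least $(\beta-1)/(\beta+1)\ge\gamma$.

\begin{proposition}\label{prop:local}
There are absolute constants $c_0\in(0,1/4)$, $c_1>0$, and $D_0$ with the following property. Take either construction with $D\ge D_0$, and let $\delta\le c_0(1-\gamma)^2$. Suppose that a randomized procedure reads entries of $\bm z$ adaptively and then outputs an edge or fails. Assume that
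\begin{enumerate}
\item[(i)] for every $\bm z$, its outcome is within total variation distance $3\delta$ of the flux distribution of $\bm v(\bm z)$;
\item[(ii)] whenever it outputs a good edge $e$, it has read at most $T$ entries in $\supp\bm\phi_e$.
\end{enumerate}
Then $T\ge c_1D^2$.
\end{proposition}

\begin{proof}
For $\bm s\in\mathbb R^{\mathcal E}$, draw independent signs with $\PP(z_{e'}=\pm1)=\exp(\pm s_{e'})/(2\cosh s_{e'})$. Let $p_{\bm s}(e)$ be the resulting probability of the output $e$. Let $p^*_{\bm s}$ be the flux distribution averaged over these signs. By (i),
\begin{equation}\label{eq:tv}
\sum_e|p_{\bm s}(e)-p^*_{\bm s}(e)|\le6\delta\quad\text{for every }\bm s.
\end{equation}

\emph{Step 1: The output probabilities are almost log-convex.}
Let $e$ be good and let $\bm h$ be supported in $\supp\bm\phi_e$. Fix the internal randomness of the procedure. The probability of a transcript is then the product of $\exp(z_{e'}s_{e'})/(2\cosh s_{e'})$ over the distinct entries read. Since $(\log\cosh)''\le1$, we have $\cosh(s)\cosh(s+2h)\le\exp(h^2)\cosh^2(s+h)$. By (ii), the probability of each transcript with output $e$ therefore satisfies the analogue of
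\begin{equation}\label{eq:logconvex}
p_{\bm s+\bm h}(e)^2\le\exp\big(T\|\bm h\|_\infty^2\big)\,p_{\bm s}(e)\,p_{\bm s+2\bm h}(e).
\end{equation}
The Cauchy--Schwarz inequality, applied over transcripts and internal randomness, gives \eqref{eq:logconvex} itself.

\emph{Step 2: The target probabilities are almost quadratic.}
Put $m_{\bm s}(e)=(P\tanh\bm s)_e$ and $\theta=1/((\beta+1)^2M)$. The variable $(P\bm z)_e$ has mean $m_{\bm s}(e)$ and variance at most $\sum_{e'}P_{ee'}^2\le1$. For good $e$, \eqref{eq:norms} and $\beta\ge3$ give
\begin{equation}\label{eq:target}
\theta\,m_{\bm s}(e)^2\le p^*_{\bm s}(e)\le4\theta\,\big(m_{\bm s}(e)^2+1\big).
\end{equation}

\emph{Step 3: Choice of three fields.}
Let $a\ge1000$ be an absolute constant, chosen in Step~4 in terms of $C_1$ alone. Set $\tau=1/(40C_1^2)$ and $D_0=40C_1^2a$. Take a uniformly random good edge $e$ and independent standard Gaussians $\zeta_\alpha$. Define
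\[
\bm s_0=\frac\tau{\sqrt D}\sum_\alpha\zeta_\alpha\bm\psi_\alpha,\qquad
\bm s_l=\bm s_0+la\,\bm\phi_e,\qquad m_l=m_{\bm s_l}(e)\quad(l=0,1,2).
\]
By Lemma~\ref{lem:features}, $|m_2-m_0|\le2C_1a$ always holds. Since $\|P\tanh\bm s_0\|^2\le M$, we have $\E m_0^2\le800$. Thus $|m_0|\le100$ with probability at least $0.9$.

Next, $|\tanh(s+h)-\tanh s-h|\le|h|(|s|+|h|)$, and each entry of $\bm s_0$ has mean absolute value at most $C_1\tau$. Using $(P\bm\phi_e)_e=1$, we get
\[
\E|m_1-m_0-a|\le C_1a\,(C_1\tau+C_1a/D)\le a/20.
\]
Hence $m_1-m_0\ge a/2$ with probability at least $0.9$.

Finally, let $\mathcal B_e$ be the set of coefficient vectors $\bm\zeta$ for which $|p_{\bm s_0}(e)-p^*_{\bm s_0}(e)|>\theta$. By \eqref{eq:tv},
\[
\PP(\bm\zeta\in\mathcal B_e)\le4800(\beta+1)^2\delta\le Cc_0.
\]
Passing from $\bm s_0$ to $\bm s_l$ translates $\bm\zeta$ by a vector $\bm\xi$ that depends only on $e$ and $l$, with
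\[
\|\bm\xi\|^2=\frac{l^2a^2D}{\tau^2|\mathcal F_e|}\le\frac{1600a^2}{\tau^2}.
\]
For fixed $e$, the Gaussian density ratio and the Cauchy--Schwarz inequality give
\[
\PP(\bm\zeta+\bm\xi\in\mathcal B_e)\le\exp(\|\bm\xi\|^2/2)\,\PP(\bm\zeta\in\mathcal B_e)^{1/2}.
\]
Average over $e$ by Jensen's inequality, and choose $c_0$ small in terms of $a$ and $\tau$. Then each of the three inequalities $|p_{\bm s_l}(e)-p^*_{\bm s_l}(e)|\le\theta$ holds with probability at least $0.9$.

\emph{Step 4: Conclusion.}
For some $e$ and $\bm\zeta$, all five events from Step~3 occur. By \eqref{eq:target},
\[
p_{\bm s_0}(e)\le C\theta,\qquad p_{\bm s_1}(e)\ge\frac{a^2\theta}{10},\qquad p_{\bm s_2}(e)\le Ca^2\theta,
\]
where $C$ does not depend on $a$. Applying \eqref{eq:logconvex} with $\bm h=a\bm\phi_e$ yields
\[
\exp\big(Ta^2C_1^2/D^2\big)\ge\frac{a^2}{100C^2}.
\]
Choose $a$ so that the right side is at least $3$. Then $T\ge D^2/(aC_1)^2$.
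\end{proof}

\begin{theorem}\label{thm:col-lower}
Let $d\ge2$, $n\ge32$, $\gamma\in(0,1)$, and $\delta\le c_0(1-\gamma)^2$. Then $\Tcol\ge c\,d^2\log^2n$. The bound holds even when $B=I$.
\end{theorem}

\begin{proof}
Use the global construction, for which $D=\Theta(d\log n)$. Run an algorithm making $T$ calls on $B=I$ and $\bm b=\bm v(\bm z)$. After reading the $d$ corner entries of $\bm z$, we know every $|b_e|$. Norm and sampling calls can then be answered without further reads, and an entry query takes one read.

If $D\ge D_0$, Proposition~\ref{prop:local} gives $T+d\ge c_1D^2$. Since $d\le2D$, this proves the theorem once $D$ exceeds an absolute constant. For smaller $D$ it suffices to show $T\ge1$. This holds because there are two gradient fields with disjoint supports and $\delta<1/2$.
\end{proof}

Together, Theorems~\ref{thm:col-upper} and~\ref{thm:col-lower} prove \eqref{eq:ans2}.

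\section{Quantum-inspired Flux Sampling with Row Access}\label{sec:row}
We turn to Question~\ref{q1}. Throughout this section, $d\ge2$, $\gamma$, and $\delta$ are fixed, and $n\to\infty$.

\subsection{A Complexity Upper Bound}
With row access we cannot choose where to probe. Instead, every edge prepares a short list of the probes it needs, and we use the few edges whose lists happen to be filled. Large entries of the flux and its long-range part are estimated separately.

\begin{theorem}\label{thm:row-upper}
For all $\gamma,\delta\in(0,1)$ there is $c_{\gamma,\delta}>0$ such that, for every $d\ge2$ and all $n\ge n_0(d,\gamma,\delta)$,
\[
\Trow\le N\exp\big(-c_{\gamma,\delta}(\log N)^{1/3}\big).
\]
\end{theorem}

\begin{proof}
Let $\sigma=\gamma^2\delta/10$, and define $R$ by $d\log R=(\log N)^{1/3}$. For large $n$, Lemma~\ref{lem:split} gives $P=K+F$ with $\|K\|_\infty\le\kappa=C(\log N)^{1/3}$.

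A sample $(e,\mu)$ from $SQ(\bm b)$ gives the standard importance-sampling estimator $\widehat{\bm v}=(B_{e\mu}/b_{e\mu})\bm 1_e$. It satisfies
\begin{equation}\label{eq:importance}
\E\widehat{\bm v}=\bm v,\qquad \E\|A\widehat{\bm v}\|^2\le\|A\|_F^2\quad\text{for every matrix }A.
\end{equation}
Put $\theta=M^{-1/4}$ and write $y_e^2=(y_e^2-\theta^2)_++\min(y_e^2,\theta^2)$. The first three steps below use independent samples.

\emph{Step 1: Large entries.}
The rows of $P$ have norm at most $1$. Take the entrywise median of $\Oh(\log M)$ averages, each of $\lceil M^{3/4}\rceil$ copies of $P\widehat{\bm v}$. By \eqref{eq:importance}, with probability $1-o(1)$ the result $\widehat{\bm y}$ satisfies $\|\widehat{\bm y}-\bm y\|_\infty\le2M^{-3/8}$. We condition on this event. Only edges with $|y_e|\ge\theta/2$ contribute to the following sum, so
\begin{equation}\label{eq:heavy}
\sum_e\big|(\widehat y_e^{\,2}-\theta^2)_+-(y_e^2-\theta^2)_+\big|
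\le6M^{-3/8}\sum_{|y_e|\ge\theta/2}|y_e|\le12M^{-1/8}.
\end{equation}

\emph{Step 2: The long-range part.}
Let $\bm f$ be the average of $\lceil NR^{-d}/\sigma^2\rceil$ copies of $F\widehat{\bm v}$. Then $\E\bm f=F\bm v$ and $\E\|\bm f-F\bm v\|^2\le\sigma^2$.

\emph{Step 3: The short-range part.}
Add a nonnegative diagonal to $(|K_{ee'}|/\kappa)$ to obtain a symmetric stochastic matrix $Q$. Let $t=\lceil\kappa^2/\sigma^2\rceil$. For every edge $e$ and every $a\le t$, independently draw a request $\iota_a(e)$ from row $e$ of $Q$, together with a sign $\varsigma_a(e)\in\{0,\pm1\}$, so that
\[
\kappa\,\E[\varsigma_a(e)v_{\iota_a(e)}]=(K\bm v)_e.
\]
The sign is that of the corresponding entry of $K$, or zero for the added diagonal mass.

Put $p_0=M^{-1/(4t)}$, which tends to $0$. Collect $t$ independent pools of probes at uniformly random edges. The size of each pool is Poisson with mean $-M\log(1-p_0)\le2p_0M$. Each edge is then hit in each pool independently with probability $p_0$. Let $X^{(a)}_{e'}$ be the first probe at $e'$ in pool $a$. If there is none, let it denote an independent probe that the algorithm does not see. Define
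\[
\widetilde y_e=f_e+\frac\kappa t\sum_{a=1}^t\varsigma_a(e)X^{(a)}_{\iota_a(e)}.
\]
The columns of $Q$ sum to $1$, so \eqref{eq:probe} gives $\E\|\widetilde{\bm y}-\bm y\|^2\le\sigma^2+\kappa^2/t\le2\sigma^2$. Consequently,
\begin{equation}\label{eq:light}
\sum_e\E|\widetilde y_e^{\,2}-y_e^2|\le5\sigma.
\end{equation}

Let $I_e$ be the indicator that $\iota_a(e)$ is hit in pool $a$ for all $a$. If $I_e=1$, the algorithm knows $\widetilde y_e$. Given the requests, signs, probe values, and $\bm f$, the variable $I_e$ has mean $p=p_0^t=M^{-1/4}$.

\emph{Step 4: The output.}
The algorithm outputs an edge with probability proportional to
\[
w_e=(\widehat y_e^{\,2}-\theta^2)_++p^{-1}I_e\min(\widetilde y_e^{\,2},\theta^2),
\]
or an arbitrary edge if all weights vanish. Define $w_e^*$ by the same formula with $y_e$ in place of both estimates. Then $\E w_e^*=y_e^2$. By \eqref{eq:heavy} and \eqref{eq:light}, $\E\|\bm w-\bm w^*\|_1\le5\sigma+o(1)$.

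Given the requests, $\|\bm w^*\|_1$ has mean $\|\bm y\|^2$. The variables $I_e$ and $I_{e'}$ are then independent unless $\iota_a(e)=\iota_a(e')$ for some $a$, and their covariance is always at most $p$. Since $Q$ is doubly stochastic, for fixed $e$ the expected number of such $e'\ne e$ is at most $t$. Hence
\[
\operatorname{Var}\|\bm w^*\|_1\le(t+1)\frac{\theta^2}p\sum_ey_e^2\le(t+1)M^{-1/4}=o(1).
\]
Given $\bm w$, the $\ell^1$ distance from the output law to $\bm w^*/\|\bm y\|^2$ is at most
\[
\gamma^{-2}\Big(2\|\bm w-\bm w^*\|_1+\big|\|\bm w^*\|_1-\|\bm y\|^2\big|\Big).
\]
Taking expectations shows that the total variation error is at most $5\sigma/\gamma^2+o(1)=\delta/2+o(1)$.

Stop if the total pool size exceeds twice its mean, which has probability $o(1)$. The number of calls is then
\[
\Oh\big(M^{3/4}\log M+\sigma^{-2}NR^{-d}+tM^{1-1/(4t)}\big).
\]
We have $R^{-d}=\exp(-(\log N)^{1/3})$, $t=\Oh(\sigma^{-2}(\log N)^{2/3})$, and $N\le M\le dN$. The theorem follows for large $n$, with $c_{\gamma,\delta}=c\sigma^2$.
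\end{proof}

Thus a lower bound of order $\epsilon^{-2d}$, or even $\epsilon^{-d}$, cannot hold for flux sampling at fixed overlap and fixed error.

\subsection{A Complexity Lower Bound}
We first treat procedures that have no control over which entries they see.

\begin{lemma}\label{lem:passive}
Let $0<\delta\le c_0(1-\gamma)^2$. Suppose that a procedure reads only the corner entries of $\bm z$ and entries in a uniformly random set of $T$ other edges, chosen independently of $\bm z$. Suppose also that, for every $\bm z$, its output is within total variation distance $2\delta$ of the flux distribution of $\bm v(\bm z)$. Then, for $n\ge n_0(d,\gamma,\delta)$,
\[
T\ge N\exp\big(-C(\log N)^{1/3}\big).
\]
\end{lemma}

\begin{proof}
Use the local construction, taking the least $J$ for which $D^3\ge(2/c_1)\log N$. Then $J\to\infty$. For large $n$ we also have
\[
2D\le d\log R\le C(\log N)^{1/3},
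\]
so $R=o(n)$, as required.

Suppose that $T\le NR^{-2d}/2$, and put $k=\lceil(\log N)/D\rceil$. There are at most $N$ nonempty $R$-cubes, each with at most $dR^d$ edges. The probability that one of them contains $k$ of the random edges is at most
\[
N\Big(\frac{dR^dT}{M-d}\Big)^k\le NR^{-dk}\le\frac1N\le\delta.
\]
Make the procedure fail on this event. Each $\bm\phi_e$ is supported in one $R$-cube, so Proposition~\ref{prop:local} gives $k+d\ge c_1D^2$. But $k\le c_1D^2/2+1$ and $D\to\infty$, which is a contradiction for large $n$. Hence $T>NR^{-2d}/2$, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:row-lower}
Let $\gamma\in(0,1)$ and $0<\delta\le c_0(1-\gamma)^2$. For every $d\ge2$ and all $n\ge n_0(d,\gamma,\delta)$,
\[
\Trow\ge N\exp\big(-C(\log N)^{1/3}\big).
\]
\end{theorem}

\begin{proof}
Take $q=M$ and identify the indices $\mu$ with edges. Let $\pi$ be a uniformly random permutation of $\mathcal E$ that fixes each corner edge. Put $B_{e\mu}=1$ if $\pi(\mu)=e$, and $B_{e\mu}=0$ otherwise. With $\bm v=\bm v(\bm z)$ and $\bm b=B\bm v$, we have $B^T\bm b=\bm v$, and the overlap is at least $\gamma$.

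Once the corner entries are known, every oracle call can be answered with at most one lookup in the list
\begin{equation}\label{eq:list}
\mu\longmapsto\big(\pi(\mu),z_{\pi(\mu)}\big).
\end{equation}
For a call about row $(e,\mu)$, look up $\mu$. To sample a row of $BG$, return $(\pi(\mu),\mu)$ with $\mu$ uniform. To sample from $\bm b$, do the same with $\mu$ drawn from the known distribution $v_\mu^2/\|\bm v\|^2$. This is correct because $|v_{\pi(\mu)}|=|v_\mu|$. The norms $\|\bm b\|$ and $\|BG\|_F$ are known.

Generate $\pi$ as follows. Draw a uniformly random ordering of the non-corner edges, and assign the next edge in this ordering to each new non-corner index that is looked up. An algorithm making $T$ calls then sees only the corner entries and the first $T$ edges of the ordering. Lemma~\ref{lem:passive} applies.
\end{proof}

Together, Theorems~\ref{thm:row-upper} and~\ref{thm:row-lower} prove \eqref{eq:ans1}.

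\subsection{Comparison with Quantum Algorithms}
In the quantum version of either model, queries can be made in superposition. Each sampling oracle for a vector $\bm a$ is replaced by a unitary that prepares $\bm a/\|\bm a\|$, available with its inverse and with controls. Rows and columns can be addressed in superposition. The algorithm must be correct for every choice of these unitaries.

We use two results of Zhandry about algorithms making $T$ quantum queries to a function from an $m$-element set to itself. Replacing a uniformly random permutation by a uniformly random function changes the output law by $\Oh(T^3/m)$ in total variation \cite{Zh15}. Replacing a uniformly random function by a \emph{small-range function} changes it by $\Oh(T^3/k)$ \cite{Zh12}. A small-range function is obtained by drawing $k$ independent uniform values and assigning one of them to each argument, independently and uniformly. Chailloux \cite{Ch} used this kind of replacement to simulate quantum algorithms for permutation-symmetric problems.

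\begin{corollary}\label{cor:quantum}
With quantum column access, $\Oh(\gamma^{-2}\log(2/\delta))$ calls suffice for flux sampling, for all $d$ and $n$. With quantum row access, under the assumptions of Theorem~\ref{thm:row-lower}, at least $N^{1/3}\exp(-C(\log N)^{1/3})$ calls are necessary.
\end{corollary}

\begin{proof}
With column access, prepare $\bm b/\|\bm b\|$ and, controlled on $e$, undo the preparation of $\bm B_e$. The component in which the second register is in its initial state is $\bm v/\|\bm b\|$. Test for this component, and then perform the input-independent measurement $\{P,I-P\}$. With probability at least $\gamma^2$ the resulting state is $\bm y/\|\bm y\|$, and measuring it gives an exact sample. Repetition proves the first claim.

For the second claim, use the instances of Theorem~\ref{thm:row-lower}. Given the corner entries, each quantum oracle can be implemented with $\Oh(1)$ quantum lookups in \eqref{eq:list}. For example, to prepare $\bm b/\|\bm b\|$, prepare the known amplitudes $|v_\mu|/\|\bm v\|$, compute $\pi(\mu)$, and apply the sign of $v_{\pi(\mu)}$.

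Suppose that $T$ calls suffice, and put $k=\lceil CT^3/\delta\rceil$. If $k>M-d$, the claim already holds. Otherwise, replace $\pi$ on the non-corner edges by a small-range function with $k$ values. For every $\bm z$, this changes the output law by at most $\delta$. The modified circuit depends only on the corner entries of $\bm z$ and on $k$ uniformly random entries. A classical procedure can read these entries and simulate the circuit. Lemma~\ref{lem:passive} gives $k\ge N\exp(-C(\log N)^{1/3})$, which proves the claim for large $n$.
\end{proof}

\section{Conclusions}\label{sec:concl}
We have determined the classical query complexity of sampling the discrete Poisson flux on a uniform Neumann grid, at fixed overlap and sufficiently small fixed error. With the oracles of \cite{WAH}, it is $N\exp(-\Theta((\log N)^{1/3}))$ for each $d\ge2$ as the mesh is refined, which answers Question~\ref{q1}. Quantum algorithms with these oracles also fail to achieve a cost polynomial in $d$ and $\epsilon^{-1}$. With column access, and in particular for $B=I$, the classical complexity is $\Theta(d^2\log^2\epsilon^{-1})$ while the quantum complexity is bounded. This answers Question~\ref{q2}.

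Several problems remain open. We have not optimized the dependence on $\gamma$ and $\delta$, and the admissible error in our lower bounds is a very small constant. For row access, we have not determined the quantum exponent or treated growing $d$ at fixed $n$. Finally, our results concern samples of the flux. They do not settle the complexity of sampling the potential or of estimating scalar outputs such as the energy.

\end{document}
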